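# Approximate Cross-Validation in High Dimensions without Support Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Leave-one-out cross-validation (LOOCV) for an $\ell_1$-regularized generalized linear model can be approximated from a single fit by working on the support of that fit. Stephenson and Broderick justified this procedure by proving that all folds share a support, under conditions that make every fold recover the true one. We show that recovery is unnecessary. Take $N$ sub-Gaussian observations with nondegenerate noise, and any regularization level. The probability that the fit has at most $s$ nonzero entries, and yet some deletion of at most $r$ observations changes its sign pattern, is at most $rs/\sqrt N$ up to logarithmic factors. We need no incoherence, minimum signal strength, sparse true parameter, or correctly specified model, and the data may be discrete. A lower bound shows that the order $rs/\sqrt N$ is sharp up to logarithms. As a consequence, the usual approximations have error of order $N^{-2}$, up to logarithms and powers of the fitted support size. For linear regression, the Newton approximation equals exact LOOCV with high probability.

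## 1 Introduction

Cross-validation is a standard way to assess a fitted model, and LOOCV is the variant whose training sets most resemble the full dataset. Its cost of $N$ refits has motivated approximations that use only one fit (Obuchi and Kabashima, 2016; Beirami et al., 2017; Wang et al., 2018; Giordano et al., 2019; Rad and Maleki, 2020). With an $\ell_1$ penalty, these approximations hold the fitted support fixed. This makes them fast even when the dimension $D$ is very large, and raises the question of whether the exact folds keep that support.

Stephenson and Broderick (2020) proved that they do for linear and logistic regression. Their theorems assume independent covariate entries, a true parameter with $o([N/\log N]^{2/5})$ nonzero entries, incoherence, a lower bound on the nonzero coefficients, and a sufficiently large penalty. They suggest that a true parameter may be unnecessary, and they conjecture that other generalized linear models (GLMs) behave similarly.

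Later work either changes the approximation or allows the support to move. Wilson et al. (2020) obtain error of order $N^{-2}$ under curvature conditions with a proximal method, which solves a penalized quadratic problem for each fold. Auddy et al. (2024), Bellec (2025, 2026), and Lin et al. (2026) compare approximate and exact LOOCV for Gaussian covariates, $D\asymp N$, and strongly convex penalties. The best of these bounds are of order about $N^{-1/2}$. Lin et al. also bound the number of coordinates that change status by about $\sqrt N$. These results cover dense fits, but they do not say when the support is exactly shared.

We show that a sufficiently sparse fit is stable whether or not it has found the right variables (Theorem 1). For polynomial $D$, the allowed support size grows from about $N^{2/5}$ to about $N^{1/2}$, and the exponent $1/2$ is optimal (Theorem 3). We also obtain explicit error bounds for both standard approximations (Theorem 2).

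**Earlier ideas used in the proof.** Controlling sign changes by counting coordinates near their thresholds is an idea found in Auddy et al. (2024), Liu (2024), and Lin et al. (2026). Our Lemma 2 is a comparison of this type. Our bound on the number of such coordinates adapts the chain counting behind the Littlewood–Offord inequality (Erdős, 1945; Lubell, 1966). Related bounds for a single polytope are due to Kane (2014) and O'Donnell et al. (2019).

## 2 Overview of approximations

Let $(x_n,y_n)\in\mathbb R^D\times\mathbb R$, $n\in[N]$, be the data, with $N\ge3$. Write $X$ for the covariate matrix and $Y$ for the response vector. We consider GLM losses
$$f_n(\theta)=b(x_n^T\theta)-y_nx_n^T\theta .$$
Linear regression has $b(t)=t^2/2$. Logistic regression has $b(t)=\log(1+e^t)$ and $y_n\in\{0,1\}$. For $I\subseteq[N]$ and a deterministic $\lambda>0$, let
$$\hat\theta_{\setminus I}\in\arg\min_{\theta\in\mathbb R^D}\ \frac1N\sum_{n\notin I}f_n(\theta)+\lambda\|\theta\|_1. \tag{1}$$
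We write $\hat\theta_{\setminus n}$ when $I=\{n\}$. Let $\hat\theta$ be a sparsest minimizer for $I=\emptyset$, with support $\hat S$ and size $\hat s=|\hat S|$. Set $\hat s=\infty$ if there is no minimizer.

The Newton step and infinitesimal jackknife approximations to $\hat\theta_{\setminus n}$ vanish outside $\hat S$. On $\hat S$ they are
$$\mathrm{NS}_n=\hat\theta_{\hat S}+\Big[\sum_{m\ne n}\nabla^2f_m(\hat\theta)_{\hat S\hat S}\Big]^{-1}\nabla f_n(\hat\theta)_{\hat S},\qquad
\mathrm{IJ}_n=\hat\theta_{\hat S}+\Big[\sum_{m}\nabla^2f_m(\hat\theta)_{\hat S\hat S}\Big]^{-1}\nabla f_n(\hat\theta)_{\hat S}.$$
Given $\hat\theta$, computing either one for all $n$ takes $O(\hat s^3+N\hat s^2)$ time.

## 3 Problems with support recovery

A proof through support recovery cannot apply when some coefficients are weak or the model is wrong. The selected set is then random even for large $N$. Nor is a deterministic proof possible, since sparse methods are unstable on worst-case data (Xu et al., 2012).

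There is still a reason to expect stability. The statistic that decides whether a coordinate is selected fluctuates on the scale $N^{-1/2}$, while one observation moves it by about $N^{-1}$. So a borderline coordinate should be vulnerable with probability about $N^{-1/2}$.

Three difficulties stand between this heuristic and a proof. First, binary responses and discrete covariates provide no density to bound. Second, one coordinate crossing its threshold can push others across theirs. Third, we must sum over $D$ coordinates while paying only for $s$, although no fixed set of candidates is available.

## 4 Approximation quality in high dimensions

Our analysis centers on the following condition, which makes no reference to a true support.

**Condition 1 ($r$-stability).** For every $I\subseteq[N]$ with $0\le|I|\le r$, problem (1) has a unique minimizer, and $\operatorname{sign}\hat\theta_{\setminus I}=\operatorname{sign}\hat\theta$.

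We need three assumptions. The first concerns the loss.

**Assumption 1.** The function $b$ is three times continuously differentiable, with $0<b''\le B$ and $|b'''|\le B$. The responses lie in the closure of $b'(\mathbb R)$.

The second excludes extreme observations. A random variable $V$ is $K$-sub-Gaussian if $\mathbb E\exp(V^2/K^2)\le2$.

**Assumption 2.** The data are i.i.d. copies of $(x,y)$. The variables $y$ and $v^Tx$, for every unit vector $v$, are $K$-sub-Gaussian.

The third asks for some noise in every direction.

**Assumption 3.** $\mathbb E[\operatorname{Var}(y\mid x)\,xx^T]\succeq\kappa\,\mathrm{Id}$ for some $\kappa>0$.

The covariates may be dependent, and no form is assumed for $\mathbb E[y\mid x]$. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $b$, $K$, and $\kappa$. Put
$$L=\log(ND),\qquad \Delta=\frac{L^{3/2}\log N}{\sqrt N}.$$

**Theorem 1 (Sparse fits are stable).** Take Assumptions 1–3. For every $\lambda>0$ and all integers $r,s\ge1$,
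$$\Pr\big[\hat s\le s\text{ and Condition 1 fails}\big]\le Crs\Delta .$$

The event $\hat s\le s$ can be checked from the single fit that the approximations already require. The case $r=1$ leads to the following bounds.

**Theorem 2 (Accuracy).** Take Assumptions 1–3, $\lambda>0$, and an integer $s\ge1$. Outside an event of probability at most $Cs\Delta$, if $\hat s\le s$, then for all $n$,
$$\|\mathrm{NS}_n-\hat\theta_{\setminus n}\|_2\le \frac{C\hat sL^2}{N^2},\qquad |f_n(\mathrm{NS}_n)-f_n(\hat\theta_{\setminus n})|\le\frac{C\hat s^{3/2}L^3}{N^2},$$
$$\|\mathrm{IJ}_n-\hat\theta_{\setminus n}\|_2\le \frac{C\hat s^{3/2}L^2}{N^2},\qquad |f_n(\mathrm{IJ}_n)-f_n(\hat\theta_{\setminus n})|\le\frac{C\hat s^{2}L^3}{N^2}.$$
For linear regression, $\mathrm{NS}_n=\hat\theta_{\setminus n}$ for all $n$.

Averaging over $n$ bounds the difference between approximate and exact LOOCV. Up to logarithms, the two parameter errors have the orders that Rubinstein and Hopkins (2025) found to be tight for unregularized Gaussian logistic regression in dimension $\hat s$. Selecting the support from the data therefore costs only logarithmic factors in these bounds.

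When a sparse population parameter exists, the usual choice of $\lambda$ makes the fit sparse. Let $\bar f=\mathbb Ef_1$.

**Corollary 1.** Take Assumptions 1–3. Suppose $\bar f$ has a minimizer $\theta^*$ with at most $D_{\rm eff}$ nonzero entries, where $D_{\rm eff}\ge1$, and suppose $\lambda\ge C\sqrt{L/N}$. Then, with probability at least $1-CrD_{\rm eff}\Delta$, we have $\hat s\le CD_{\rm eff}$, Condition 1 holds, and the bounds of Theorem 2 hold.

All proofs are in Appendix A.

### 4.1 Linear regression

Suppose Assumption 2 holds, $\mathbb Exx^T\succeq\kappa_0\mathrm{Id}$, and $\operatorname{Var}(y\mid x)\ge\sigma_0^2>0$. Then Assumptions 1 and 3 hold, with $\kappa=\kappa_0\sigma_0^2$. The regression function may be nonlinear and the noise heteroscedastic.

For a sparse linear model, Corollary 1 gives a shared support with probability tending to one whenever
$$D_{\rm eff}=o\Big(\frac{\sqrt N}{L^{3/2}\log N}\Big). \tag{2}$$
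For $\log D\le N^{1/16}$, this range strictly contains that of Stephenson and Broderick (2020), and it needs neither their incoherence nor their beta-min assumption. Our result does not contain every case of theirs. They allow larger $\log D$ and, in linear regression, unbounded $\|\theta^*\|_2$. They also identify the shared support with $\operatorname{supp}\theta^*$, which is false in our generality.

Theorem 2 also applies to model selection. Fix a grid of $m$ values of $\lambda$. With probability at least $1-Cms\Delta$, the NS and exact LOOCV curves coincide at every grid point where $\hat s\le s$. They therefore select the same $\lambda$ among those points.

### 4.2 Logistic regression

Suppose Assumption 2 holds, $\mathbb Exx^T\succeq\kappa_0\mathrm{Id}$, and $\Pr[y=1\mid x]=b'(x^T\theta^*)$ with $\|\theta^*\|_2\le R_*$. By Cauchy–Schwarz, there is $t=t(K,\kappa_0,R_*)$ such that
$$\mathbb E\big[(v^Tx)^2\mathbf 1\{|x^T\theta^*|>t\}\big]\le\kappa_0/2$$
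for all unit $v$. Since $\operatorname{Var}(y\mid x)=b''(x^T\theta^*)$, Assumption 3 holds with $\kappa=\kappa_0b''(t)/2$. Corollary 1 again gives a shared support under (2), with no separate assumption on the empirical Hessian.

### 4.3 The threshold is sharp

The order $rs/\sqrt N$ is unavoidable even in a well-specified model with independent Gaussian covariates.

**Theorem 3 (Lower bound).** Fix $\eta\ge6$ and let $\lambda=\eta\sqrt{L/N}$. Consider linear regression with $x\sim\mathcal N(0,\mathrm{Id}_D)$ and $y=x^T\theta^*+\varepsilon$, where $\varepsilon\sim\mathcal N(0,1)$ is independent of $x$. Let $\theta_j^*=\lambda$ for $j\le s$ and $\theta^*_j=0$ otherwise, where $1\le s\le D$. There is $C=C(\eta)$ such that, if $sL^2\le N/C$ and $1\le r\le\sqrt N$, then
$$\Pr\big[\hat s\le s\text{ and }\operatorname{supp}\hat\theta_{\setminus I}\ne\hat S\text{ for some }|I|\le r\big]\ \ge\ (1-e^{-s})\frac{rs}{rs+C\sqrt N}-\frac CN.$$

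In this model, some leave-one-out fold changes the support with probability tending to one once $s/\sqrt N\to\infty$.

## 5 Conclusions and future work

We have shown that the folds of LOOCV share a support with high probability whenever the fitted support is somewhat smaller than $\sqrt N$, and that this threshold is sharp up to logarithms. Three questions remain. We have not determined the optimal logarithmic factors. Our bounds apply to fixed grids of $\lambda$ and are not uniform over the whole path. Finally, Assumption 1 excludes losses with unbounded curvature, such as the Poisson loss.

## References

- A. Auddy, H. Zou, K. Rahnama Rad, and A. Maleki. Approximate leave-one-out cross validation for regression with $\ell_1$ regularizers. AISTATS, 2024.
- A. Beirami, M. Razaviyayn, S. Shahrampour, and V. Tarokh. On optimal generalizability in parametric learning. NeurIPS, 2017.
- P. C. Bellec. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference, I and II. arXiv:2501.02624, 2025; arXiv:2611.21877, 2026.
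- P. Bickel, Y. Ritov, and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. Ann. Statist., 2009.
- P. Erdős. On a lemma of Littlewood and Offord. Bull. Amer. Math. Soc., 1945.
- R. Giordano, W. Stephenson, R. Liu, M. Jordan, and T. Broderick. A Swiss army infinitesimal jackknife. AISTATS, 2019.
- D. Kane. The average sensitivity of an intersection of half spaces. STOC, 2014.
- H. Lin, S. Liu, A. Maleki, V. Mirrokni, C. Shang, D. Woodruff, H. Yang, and W. Zhang. On the accuracy of approximate leave-one-out with blockwise nonsmooth regularization in high-dimensions. arXiv:2610.27502, 2026.
- J. Liu. Stability of a generalized debiased Lasso with applications to resampling-based variable selection. arXiv:2405.03063, 2024.
- D. Lubell. A short proof of Sperner's lemma. J. Combin. Theory, 1966.
- T. Obuchi and Y. Kabashima. Cross validation in LASSO and its acceleration. J. Stat. Mech., 2016.
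- R. O'Donnell, R. Servedio, and L.-Y. Tan. Fooling polytopes. STOC, 2019.
- K. Rahnama Rad and A. Maleki. A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. J. R. Stat. Soc. B, 2020.
- I. Rubinstein and S. Hopkins. On the accuracy of Newton step and influence function data attributions. arXiv:2512.12572, 2025.
- W. Stephenson and T. Broderick. Approximate cross-validation in high dimensions with guarantees. AISTATS, 2020.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- S. Wang, W. Zhou, H. Lu, A. Maleki, and V. Mirrokni. Approximate leave-one-out for fast parameter tuning in high dimensions. ICML, 2018.
- A. Wilson, M. Kasy, and L. Mackey. Approximate cross-validation: guarantees for model assessment and selection. AISTATS, 2020.
- H. Xu, C. Caramanis, and S. Mannor. Sparse algorithms are not stable: a no-free-lunch theorem. IEEE Trans. Pattern Anal. Mach. Intell., 2012.
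- Q. Zhou. Monte Carlo simulation for Lasso-type problems by estimator augmentation. J. Amer. Statist. Assoc., 2014.

## A Proofs from Section 4

### A.1 Conventions and useful results

Write $\|\cdot\|=\|\cdot\|_2$, $G=\sum_nf_n$, $\Lambda=N\lambda$, and $\varepsilon=y-\mathbb E[y\mid x]$.

We choose three constants in order: $\gamma\in(0,1)$ small, then $C_0$ large, then $c_*$ small. In Sections A.1–A.7, the constants $C,c,C_1,C_2,\dots$ do not depend on these choices, while $C'$ may. We may assume
$$rs\Delta\le c_*, \tag{3}$$
since otherwise the claimed probability bounds are trivial. Define
$$U=\lfloor\sqrt{N/L}\rfloor,\quad q=\lfloor U/L\rfloor,\quad w_0=C_0rL,\quad p=2\gamma U/w_0,\quad \omega=(ND)^{-2}.$$
By (3), $N$ and $U/(rsL)$ are as large as we need. In particular, $2s\le p\le q/4$.

We use Bernstein's inequality in the following form (Vershynin, 2018, Theorem 2.8.1). A sum of $u$ independent variables with sub-exponential norms at most $K'$ is within $CK'(\sqrt{ut}+t)$ of its mean, with probability at least $1-2e^{-t}$. It applies to $v^T\nabla f_n(\theta)$ for bounded $\|v\|$ and $\|\theta\|$, since this is a product of two sub-Gaussian variables.

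Call $X$ *regular* if, for all unit vectors $v$ with at most $q$ nonzero entries,
$$\|Xv\|_2^2\ge c_1N,\qquad \|Xv\|_4^4\le C_1N. \tag{4}$$

**Lemma 1.** For suitable $c_1$ and $C_1$, the following hold.

(a) $\mathbb E|\varepsilon\,v^Tx|\ge c\|v\|$ and $\bar f(\theta)\ge c\|\theta\|-C$ for all $v$ and $\theta$.

(b) $X$ is regular with probability at least $1-1/N$.

(c) For each fixed $R'$ there is $\mu(R')>0$ with the following property. Suppose $X$ is regular, $|I|\le U$, $|W|\le q$, and $\theta$ is supported on $W$ with $\|\theta\|\le R'$. Then
$$\mu(R')\,\mathrm{Id}\preceq\frac1N\sum_{n\notin I}\nabla^2f_n(\theta)_{WW}\preceq C\,\mathrm{Id}.$$

(d) There is a constant $R$ such that, with probability at least $1-2/N$, $X$ is regular and every $q$-sparse $\theta$ with $G(\theta)\le G(0)$ has $\|\theta\|\le R$.

*Proof.* (a) For unit $v$ and $V=\varepsilon v^Tx$, Hölder's inequality gives $\kappa\le\mathbb EV^2\le(\mathbb E|V|)^{2/3}(\mathbb EV^4)^{1/3}$. Since $\mathbb EV^4\le C$, the first claim follows.

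For the second, let $y_1,y_2$ be conditionally independent copies of $y$ given $x$. Clip them to a compact subinterval of $b'(\mathbb R)$, chosen so that the clipped values satisfy $\mathbb E(y_i-\tilde y_i)^2\le\delta^2$. The interval can be chosen in terms of $b$, $K$, and $\delta$. Tangent lines give $b(t)\ge\max_i\tilde y_it-C_\delta$ for all $t$. Hence
$$b(t)-\tfrac12(y_1+y_2)t\ge\tfrac12|y_1-y_2||t|-\sum_i|y_i-\tilde y_i||t|-C_\delta.$$
Put $t=x^T\theta$ and take expectations. Jensen's inequality gives $\bar f(\theta)\ge\frac12\mathbb E|\varepsilon x^T\theta|-C\delta\|\theta\|-C_\delta$. Choose $\delta$ small.

(b) Take $1/4$-nets of the unit spheres on all supports of size $\min(q,D)$. Together they contain at most $(9D)^q\le e^{qL}\le e^{\sqrt N}$ points. By Bernstein's inequality, the corresponding principal submatrices of $X^TX/N-\mathbb Exx^T$ all have norm at most $C\sqrt{qL/N}$, except with probability $1/(2N)$. Part (a) implies $\mathbb Exx^T\succeq c\,\mathrm{Id}$, so the first bound in (4) follows.

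For the second, let $g\sim\mathcal N(0,\mathrm{Id}_N)$. Expanding and comparing even moments gives $\mathbb E\|Xv\|_4^{4k}\le C^k\,\mathbb E\|g\|_4^{4k}$. The function $\|g\|_4$ is 1-Lipschitz with mean at most $(3N)^{1/4}$, so Gaussian concentration bounds the right side by $[C(N^{1/4}+\sqrt k)]^{4k}$. With $k=\lceil\sqrt N\rceil$, Markov's inequality gives $\Pr[\|Xv\|_4>CN^{1/4}]\le e^{-4\sqrt N}$. Take a union bound over the nets.

(c) The upper bound follows from (4) and $b''\le B$. At most $C_1N(R'/t)^4$ rows have $|x_n^T\theta|>t$. By Cauchy–Schwarz and (4), these rows and the rows in $I$ contribute at most $c_1N/2$ to $\|Xv\|^2$ for any unit $v$ supported on $W$, once $t$ is a large constant. Take $\mu(R')=\frac{c_1}2\min_{[-t,t]}b''$.

(d) For $|W|\le q$, let $\theta^W$ minimize $\bar f$ over vectors supported on $W$. By (a), $\|\theta^W\|\le R_0$ for a constant $R_0$. Bernstein's inequality and a union bound show that, except with probability $1/N$,
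$$\|\nabla G(\theta^W)_W\|\le C\sqrt q\sqrt{NqL}\le CN/L\le\mu_0N/4$$
for all such $W$, where $\mu_0=\mu(R_0+1)$. Suppose also that $X$ is regular. By (c) and convexity, $G(\theta)-G(\theta^W)\ge\mu_0N\|\theta-\theta^W\|/4$ whenever $\theta$ is supported on $W$ and $\|\theta-\theta^W\|\ge1$. Also $G(0)-G(\theta^W)\le CN$. This proves the claim, with some $R\ge R_0$. ∎

From now on, $\mu=\mu(R+1)$.

### A.2 Proof of Theorem 1

Call a dataset *sparse* if $X$ is regular and $G+\Lambda\|\cdot\|_1$ has a minimizer $\theta$ with at most $s$ nonzero entries and $\|\theta\|\le R$. By Lemma 1(c), there is only one such minimizer. Define
$$z=-\nabla G(\theta),\qquad T=N\theta+z.$$
The optimality conditions say that $z=\operatorname{clip}(T)$ and $N\theta=\operatorname{soft}(T)$. Here $\operatorname{clip}$ truncates each coordinate to $[-\Lambda,\Lambda]$, and $\operatorname{soft}(T)=T-\operatorname{clip}(T)$. Both maps are nondecreasing and 1-Lipschitz in each coordinate. So any two pairs of this form satisfy
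$$\langle z-z',\theta-\theta'\rangle\ge0. \tag{5}$$

A *label* is a pair $\alpha=(j,\sigma)\in[D]\times\{\pm1\}$. Its *margin* is $m_\alpha=|\sigma T_j-\Lambda|$. Let $M(w)$ be the number of labels with margin at most $w$.

The *scales* are $w_0,2w_0,4w_0,\dots,\bar w$, where $\bar w\in(\gamma U/2,\gamma U]$. The *level* of a sparse dataset is the largest scale $w$ with $M(w)\ge w/w_0$. If there is none, the level is $0$, and then every margin exceeds $w_0$.

**Proposition 1.** The probability that the dataset is sparse with level $0$ and Condition 1 fails is at most $1/N$.

**Proposition 2.** For each scale $w$, the probability that the dataset is sparse with level $w$ is at most $C'w_0s/U$.

On the event in Lemma 1(d), $\hat s\le s$ implies that the dataset is sparse. There are at most $\log_2N$ scales. So the probability in Theorem 1 is at most
$$\frac3N+\frac{C'w_0s\log N}{U}\le C'rs\Delta. \qquad∎$$

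The next three subsections prove the two propositions.

### A.3 Comparing two fits

We compare the fit with a reference fit that does not use a given block of rows. Fix $I$ with $|I|\le U$ and a number $\nu\in[0,U]$. Set
$$G_0=\sum_{n\notin I}f_n+\nu\bar f.$$
Let $\theta^0$ minimize $G_0+\Lambda\|\cdot\|_1$ over the compact set of vectors with at most $p$ nonzero entries and norm at most $R+1$. Break ties lexicographically. Define
$$z^0=-\nabla G_0(\theta^0),\quad T^0=N\theta^0+z^0,\quad A=\operatorname{supp}\theta^0,\quad H=\frac1N\sum_{n\notin I}\nabla^2f_n(\theta^0).$$
Given a coordinate $j$ and a number $\beta$ with $|\beta|\le|I|$, define $\xi$ and its linear response $\ell$ by
$$\nabla G_0(\theta^0)-\nabla G(\theta^0)=\xi+\beta e_j,\qquad \ell_A=H_{AA}^{-1}\xi_A,\qquad \ell_{A^c}=\xi_{A^c}-H_{A^cA}\ell_A.$$

Each coordinate of $\xi$ or $\ell$ has the form $v^T\xi$, where $v$ depends only on the rows outside $I$. If $X$ is regular, Lemma 1(c) shows that each $v$ is well defined and has $\|v\|\le C$. We can therefore apply Bernstein's inequality conditionally on the rows outside $I$, replacing $v$ by zero when it is undefined or too large.

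In the next lemma, $C_3$ is the constant in the Bernstein bounds (8) and (12) below.

**Lemma 2.** Suppose the dataset is sparse and $\|\xi\|_\infty,\|\ell\|_\infty\le a$, where $\max\{1,\sqrt{|I|}\}\le a\le C_3\sqrt{rUL}$.

(i) If $\beta=0$ and the level is less than $\bar w$, then $\theta^0$ is the unique minimizer of $G_0+\Lambda\|\cdot\|_1$ over $\mathbb R^D$.

(ii) If $\theta^0$ minimizes $G_0+\Lambda\|\cdot\|_1$ over $\mathbb R^D$, then $\delta=T-T^0$ satisfies
$$\|\delta-\beta e_j\|_\infty\le C\Big(a\sqrt{1+M(C_4a)}+\sqrt{|\beta\delta_j|}\Big).$$

*Proof.* Put $h=\theta-\theta^0$ and $d=Nh$. Let $\bar H$ be the average of $\nabla^2G/N$ on the segment from $\theta^0$ to $\theta$. Then
$$z-z^0=\xi+\beta e_j-\bar Hd. \tag{6}$$
The definition of $p$ gives $a\sqrt p\le CU/\sqrt{C_0}$.

(i) Let $W$ contain the support of $\theta$ and every coordinate that has a label of margin at most $\bar w$. Then $|W|\le s+\bar w/w_0\le p$, and $|z_i|<\Lambda-\bar w$ for $i\notin W$.

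Let $E=G-G_0=\sum_{n\in I}f_n-\nu\bar f$. Its Hessian is at least $-CU\,\mathrm{Id}$. The vector $\theta$ is feasible in the problem defining $\theta^0$. The optimality of the two fits and Lemma 1(c) therefore give
$$\tfrac12\mu N\|h\|^2\le E(\theta^0)-E(\theta)\le a\sqrt{2p}\,\|h\|+CU\|h\|^2.$$
Thus $\|d\|\le Ca\sqrt p\le CU/\sqrt{C_0}$. In particular, $\|h\|<1$, so the norm constraint is inactive at $\theta^0$. For large $C_0$, (6) gives $\|z-z^0\|_\infty\le a+C\|d\|<\bar w$. Hence $|z_i^0|<\Lambda$ outside $W$.

If $\theta_i^0\ne0$, optimality in coordinate $i$ forces $|z_i^0|=\Lambda$. So $A\subseteq W$. Since $|W|\le p$, every small perturbation supported on $W$ is feasible, and the optimality conditions hold on $W$. They hold strictly outside $W$. Thus $\theta^0$ is a global minimizer, and every global minimizer is supported on $W$. Lemma 1(c) gives uniqueness.

(ii) Let $V$ consist of $A$, $\operatorname{supp}\theta$, $j$, and one arbitrary further coordinate. Then $|V|\le3p\le q$. It suffices to prove the bound on $V$, so we restrict all vectors and matrices to $V$.

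By (5) and (6), $\|d\|\le C(a\sqrt p+|I|)\le CU$. Put $\rho=(H-\bar H)d$. For unit $v$, Assumption 1 and (4) give
$$|v^T\rho|\le\frac B{N^2}\sum_{n\notin I}|x_n^Tv|(x_n^Td)^2+\frac BN\sum_{n\in I}|x_n^Tv||x_n^Td|\le \frac{C\|d\|^2}N+C\sqrt{\frac{|I|}N}\,\|d\|.$$
Since $p,|I|\le U\le\sqrt N$, we obtain $\|\rho\|\le Ca$.

Define
$$\zeta=z-z^0-\beta e_j,\qquad d'=d-\ell_A,\qquad \zeta'=\zeta-\ell_{A^c},$$
with subvectors padded by zeros. Equation (6) and the definition of $\ell$ give
$$\zeta'+Hd'=\rho,\qquad d'+\zeta'=\delta-\beta e_j-\ell.$$
Let $J=\{j\}\cup\{i:\operatorname{sign}\theta_i\ne\operatorname{sign}\theta_i^0\}$. For each $i$,
$$\zeta_i'd_i'=\zeta_id_i-\begin{cases}\ell_i\zeta_i',&i\in A,\\ \ell_id_i',&i\notin A.\end{cases}$$
The subtracted term vanishes outside $J$, because $\zeta'_i=0$ on $A\setminus J$ and $d'_i=0$ outside $A\cup J$. Also $\langle\zeta,d\rangle\ge-|\beta d_j|\ge-|\beta\delta_j|$ by (5). Therefore
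$$\mu\|d'\|^2\le\langle\rho-\zeta',d'\rangle\le\|\rho\|\|d'\|+|\beta\delta_j|+a\sqrt{|J|}\,(\|d'\|+\|\zeta'\|).$$
Using $\|\zeta'\|\le\|\rho\|+C\|d'\|$ and $|J|\ge1$, we conclude that
$$\|\delta-\beta e_j-\ell\|^2\le C(a^2|J|+|\beta\delta_j|). \tag{7}$$

It remains to bound $|J|$. For $i\in J\setminus\{j\}$, one of $\pm\Lambda$ lies between $T_i$ and $T_i^0$, so a label of $i$ has margin at most $|\delta_i|$. At most $M(C_4a)$ of these coordinates have $|\delta_i|\le C_4a$. Each of the others has $|\delta_i-\ell_i|>(C_4-1)a$. For large $C_4$, (7) bounds their number by $\frac12(|J|+|\beta\delta_j|/a^2)$. Hence
$$|J|\le2+2M(C_4a)+|\beta\delta_j|/a^2.$$
Substitute this into (7) and use $\|\ell\|_\infty\le a$. ∎

### A.4 Large margins imply stability

*Proof of Proposition 1.* For each $|I|\le r$, use Section A.3 with $\nu=\beta=0$. Then $\xi=-\sum_{n\in I}\nabla f_n(\theta^0)$, and each $v^T\xi$ has conditional mean at most $Cr$ in absolute value. Apply Bernstein's inequality with $t=10rL$. Take a union bound over at most $(N+1)^r$ sets and $2D$ vectors per set. Except with probability $1/N$, regularity of $X$ implies
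$$\|\xi\|_\infty,\ \|\ell\|_\infty\le a:=C_3rL\quad\text{for every }|I|\le r. \tag{8}$$
This $a$ is allowed in Lemma 2 because $rL\le U$.

Suppose (8) holds and the level is $0$. By Lemma 2(i), $\theta^0$ is the unique solution $\hat\theta_{\setminus I}$ of (1). For large $C_0$ we have $C_4a\le w_0$, so $M(C_4a)=0$. Lemma 2(ii) then gives $\|T-T^0\|_\infty\le Ca\le w_0$. Every margin exceeds $w_0$, so no sign changes. ∎

### A.5 Small margins are rare

For each label, we construct a path of datasets that pushes its coordinate across the threshold. All datasets on the path have comparable distributions (Lemma 3). Only $O(s)$ labels can lead to a given endpoint (Lemma 4). Finally, the path spends little time near the threshold (Lemma 5).

Fix $\alpha=(j,\sigma)$. The set
$$\{\mathbb E[\psi(x,y)\,\varepsilon x]:|\psi|\le1\}\subseteq\mathbb R^D$$
is convex, and its support function is $v\mapsto\mathbb E|\varepsilon v^Tx|$. By Lemma 1(a), it contains an open ball of radius $c$ about the origin. So there is a constant $\tau\in(0,1]$, independent of $\alpha$, and a function $|\psi|\le1$ with $\mathbb E[\psi\varepsilon x]=4\tau\sigma e_j$. The function $\phi=(\psi-\mathbb E[\psi\mid x])/4$ satisfies
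$$|\phi|\le\tfrac12,\qquad\mathbb E[\phi\mid x]=0,\qquad\mathbb E[\phi\,yx]=\tau\sigma e_j. \tag{9}$$

Let $P$ be the law of $(x,y)$, and let $Q$ have density $1+\phi$ with respect to $P$. The two laws have the same $x$-marginal, and $Q$ satisfies Assumption 2 with a larger constant. Draw i.i.d. triples $(x_n,y_n,y_n')$ with $(x_n,y_n)\sim P$ and $(x_n,y_n')\sim Q$. For $0\le t\le2U$, let $Z_t$ be the dataset that uses $y_n'$ for $n\le t$ and $y_n$ for $n>t$. Then $Z_0$ has the law of our data.

**Lemma 3.** For $t\le2U$ and every set $\mathcal A$ of datasets that is invariant under row permutations,
$$\Pr[Z_t\in\mathcal A]\le C\Pr[Z_0\in\mathcal A]+\omega,\qquad \Pr[Z_0\in\mathcal A]\le C\Pr[Z_t\in\mathcal A]+\omega.$$

*Proof.* Write $\phi_n$ for the value of $\phi$ on row $n$ of a dataset. After a uniformly random row permutation, $Z_t$ has density $\mathbb E_\pi\prod_{i\le t}(1+\phi_{\pi(i)})$ with respect to $P^N$, where $\pi$ is a uniform permutation.

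Under either law, $\sum_n\phi_n$ has mean in $[0,U/2]$. By Hoeffding's inequality, $|\sum_n\phi_n|\le3\sqrt{NL}$ except with probability $\omega$. On this event, the average of the $\phi_n$ remaining after any $2U$ or fewer removals is at most $C/U$ in absolute value. Conditioning successively on $\pi(1),\pi(2),\dots$ places the density between $(1-C/U)^{2U}$ and $(1+C/U)^{2U}$. These are bounded away from zero and infinity. ∎

By (9) and Bernstein's inequality, except with probability $\omega$,
$$\Big\|\sum_{t<n\le2U}(y_n'-y_n)x_n-\tau(2U-t)\sigma e_j\Big\|_\infty\le C_2\sqrt{UL}\quad\text{for all }t\le U. \tag{10}$$
Accordingly, let $\mathcal D(X,Y)$ be the set of labels $\alpha=(j,\sigma)$ for which there exist $Y^\alpha\in\mathbb R^N$ and $u\in[U,2U]$ such that $(X,Y^\alpha)$ is sparse, has $m_\alpha\le\gamma U$, and satisfies
$$\|X^T(Y-Y^\alpha)-\tau u\sigma e_j\|_\infty\le C_2\sqrt{UL}.$$

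**Lemma 4.** Every dataset satisfies $|\mathcal D(X,Y)|\le4s+2$.

*Proof.* Fix one witness $Y^\alpha$ for each label in $\mathcal D(X,Y)$. Consider two such labels $\alpha=(j,\sigma)$ and $\alpha'=(k,\sigma')$ with $j\ne k$. Let $(\theta,z)$ and $(\theta',z')$ be the fits and negative gradients of their witnesses. We claim that $\theta_k\ne0$ or $\theta_j'\ne0$.

Suppose both vanish, and put $d=N(\theta-\theta')$. The margin bounds give $N|\theta_j|,N|\theta_k'|\le\gamma U$, so $|d_j|,|d_k|\le\gamma U$. The Hessian of $G$ does not depend on the responses. Hence
$$z-z'=\tau u'\sigma'e_k-\tau u\sigma e_j+g-\bar Hd,\qquad\|g\|_\infty\le2C_2\sqrt{UL}, \tag{11}$$
where $\bar H$ is the average of $\nabla^2G/N$ between $\theta'$ and $\theta$. Take the inner product with $d$. By (5) and Lemma 1(c),
$$\mu\|d\|^2\le4\gamma U^2+C\sqrt{sUL}\,\|d\|.$$
Thus $\|d\|\le C(\sqrt\gamma\,U+\sqrt{sUL})$.

Now $\sigma z_j\ge\Lambda-\gamma U$ and $\sigma z_j'\le\Lambda$. Coordinate $j$ of (11) gives
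$$-\gamma U\le-\tau U+C\big(\sqrt\gamma\,U+\sqrt{sUL}\big).$$
This is impossible when $\gamma$ and $c_*$ are small, which proves the claim.

Choose one label for each of the $m$ coordinates represented in $\mathcal D(X,Y)$. In each pair, one coordinate belongs to the support of the other's witness fit. Each support has size at most $s$, so $\binom m2\le ms$. Hence $m\le2s+1$, and there are at most $4s+2$ labels. ∎

Let $\mathcal E_{\alpha,w}$ be the set of sparse datasets with level $w$ and $m_\alpha\le w$.

**Lemma 5.** Fix a label $\alpha=(j,\sigma)$ and a scale $w$. Except with probability $\omega$, the path for $\alpha$ satisfies $Z_t\in\mathcal E_{\alpha,w}$ for at most $C'w$ times $t\in\{0,\dots,U\}$.

*Proof.* If $w=\bar w$, the claim holds because $U+1\le C'w$. Suppose $w<\bar w$.

Consider $t<t'\le U$ with $u=t'-t\ge2w$. Use Section A.3 with $I=\{t+1,\dots,t'\}$ and $\nu=u$. The datasets $Z_t$ and $Z_{t'}$ agree outside $I$, so they have the same reference fit $\theta^0$. Take $\beta=0$ for $Z_t$ and $\beta=\tau u\sigma$ for $Z_{t'}$. By (9), in both cases $\xi$ is conditionally a sum of $u$ independent centered vectors. Since $u\ge L$, Bernstein's inequality shows that, except with probability $\omega$, regularity of $X$ implies
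$$\|\xi\|_\infty,\ \|\ell\|_\infty\le a:=C_3\sqrt{uL} \tag{12}$$
for both datasets and all such pairs $t,t'$. We work on this event.

Suppose both datasets lie in $\mathcal E_{\alpha,w}$. Lemma 2(i), applied to $Z_t$, shows that $\theta^0$ is a global minimizer. So Lemma 2(ii) applies to both datasets.

Let $w'$ be the largest scale not exceeding $u$. Then $w'>w$. Since $u\ge C_0L$, for large $C_0$ we also have
$$w'\ge\min\{u/2,\bar w\}\ge\gamma u/2\ge C_4a.$$
By the definition of the level, both datasets satisfy $M(C_4a)\le M(w')<u/w_0$. Consequently,
$$a\sqrt{1+M(C_4a)}\le Cu/\sqrt{C_0}.$$

Lemma 2(ii) for $Z_t$ gives $|T_j(Z_t)-T_j^0|\le Cu/\sqrt{C_0}$. Both margins $m_\alpha$ are at most $w$, so $\delta_j=T_j(Z_{t'})-T_j^0$ satisfies
$$|\delta_j|\le2w+Cu/\sqrt{C_0}.$$
Lemma 2(ii) for $Z_{t'}$ gives
$$\tau u\le|\delta_j|+Cu/\sqrt{C_0}+C\sqrt{\tau u|\delta_j|}.$$
Together these imply $\tau u\le Cw+Cu/\sqrt{C_0}$, and so $u\le Cw$ for large $C_0$. Thus any two visits to $\mathcal E_{\alpha,w}$ are at most $Cw$ steps apart. ∎

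*Proof of Proposition 2.* If (10) holds and $Z_t\in\mathcal E_{\alpha,w}$ for some $t\le U$, then $Z_t$ witnesses $\alpha\in\mathcal D(Z_{2U})$. By Lemma 5,
$$\sum_{t=0}^U\Pr[Z_t\in\mathcal E_{\alpha,w}]\le C'w\Pr[\alpha\in\mathcal D(Z_{2U})]+2(U+1)\omega.$$
Both events are invariant under row permutations. Applying Lemma 3 on each side gives
$$\Pr[Z_0\in\mathcal E_{\alpha,w}]\le\frac{C'w}U\Pr[\alpha\in\mathcal D(Z_0)]+C'\omega.$$
Sum over the $2D$ labels and use Lemma 4:
$$\mathbb E\big[M(w)\,\mathbf 1\{\text{sparse with level }w\}\big]\le\frac{C'ws}U+C'D\omega\le\frac{C'ws}U.$$
At level $w$ we have $M(w)\ge w/w_0$, which proves the proposition. ∎

### A.6 Proof of Theorem 2

Take $r=1$. By the preceding proofs, we may assume that the dataset is sparse with level $0$ and that (8) holds. At the cost of a further probability $1/N$, we may also assume $\max_{n,j}|x_{nj}|\le C\sqrt L$.

Fix $n$, and put $G_0=G-f_n$ and $h=\hat\theta_{\setminus n}-\hat\theta$. Restrict all vectors and matrices to $\hat S$. Then $\|x_n\|^2\le C\hat sL$, and (8) gives $\|\nabla f_n(\hat\theta_{\setminus n})\|\le C\sqrt{\hat s}L$.

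The two fits have equal signs, so $\nabla G_0(\hat\theta_{\setminus n})=\nabla G(\hat\theta)$. Hence $\nabla G(\hat\theta_{\setminus n})-\nabla G(\hat\theta)=\nabla f_n(\hat\theta_{\setminus n})$, and Lemma 1(c) gives $\|h\|\le C\sqrt{\hat s}L/N$.

Similarly, $\nabla G_0(\hat\theta_{\setminus n})-\nabla G_0(\hat\theta)=\nabla f_n(\hat\theta)$. Taylor's theorem and (4) yield
$$\|\nabla^2G_0(\hat\theta)h-\nabla f_n(\hat\theta)\|\le CN\|h\|^2,$$
and the left side is zero for linear regression. Multiplying by the inverse Hessian proves the parameter bound for NS and its exactness in the linear case.

Replacing $\nabla^2G_0$ by $\nabla^2G$ adds at most $B\|x_n\|^2\|h\|\le C\hat s^{3/2}L^2/N$ to the left side. This proves the parameter bound for IJ.

Finally, a parameter error of norm $e$ changes $f_n(\hat\theta_{\setminus n})$ by at most $C\sqrt{\hat s}L\,e+C\hat sL\,e^2$. In both cases $\sqrt{\hat s}\,e\le1$, and the loss bounds follow. ∎

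### A.7 Proof of Corollary 1

The support bound is a standard argument in the style of Bickel et al. (2009). We may assume (3) with $s=C_5D_{\rm eff}$, for the integer constant $C_5$ found below. We work on the event in Lemma 1(d). By Lemma 1(a), $\|\theta^*\|\le R_0\le R$. By Bernstein's inequality, $\|\nabla G(\theta^*)\|_\infty\le\Lambda/2$ except with probability $1/N$.

Let $S=\operatorname{supp}\theta^*$. Minimize $G+\Lambda\|\cdot\|_1$ over vectors $\theta$ with $|S\cup\operatorname{supp}\theta|\le q$. By Lemma 1(d), a minimizer exists and has norm at most $R$. For $h=\theta-\theta^*$, optimality on $S\cup\operatorname{supp}\theta$ gives
$$\mu N\|h\|^2\le\Lambda(\|h_S\|_1-\|h_{S^c}\|_1)+\tfrac12\Lambda\|h\|_1\le\tfrac32\Lambda\sqrt{D_{\rm eff}}\,\|h\|.$$
Each $i\in\operatorname{supp}\theta$ satisfies $|\nabla G(\theta)_i-\nabla G(\theta^*)_i|\ge\Lambda/2$. By Lemma 1(c),
$$|\operatorname{supp}\theta|\,\Lambda^2/4\le CN^2\|h\|^2\le C\Lambda^2D_{\rm eff}.$$
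So $|\operatorname{supp}\theta|\le C_5D_{\rm eff}$. The cardinality constraint is therefore slack, and the optimality conditions hold in every coordinate. Thus $\theta$ is a global minimizer and $\hat s\le s$. Apply Theorems 1 and 2. ∎

### A.8 Proof of Theorem 3

In this subsection, constants depend only on $\eta$, and we do not assume (3). Let $S=[s]$ and $H=X_S^TX_S/N$. Note that $\|\theta^*\|\le1$. With Gaussian covariates, all minimizers in (1) are almost surely unique. With probability at least $1-C/N$, the following hold.

1. $\|Y\|\le2\sqrt N$ and $\max_n\|x_{nS}\|^2\le C(s+L)$.
2. $\|H-\mathrm{Id}\|\le C\sqrt{(s+L)/N}$. For every $|I|\le\sqrt N$, the eigenvalues of $N^{-1}\sum_{n\notin I}x_{nS}x_{nS}^T$ lie in $[1/2,2]$.
3. For every unit $v\in\mathbb R^s$ and every $\theta\in\mathbb R^s$ with $\|\theta\|\le6$, more than $\sqrt N$ rows satisfy $v^Tx_{nS}\ge1$ and $1\le y_n-x_{nS}^T\theta\le2$.
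4. $\hat S\subseteq S$.

Items 1 and 2 follow from Gaussian concentration and union bounds. For item 3, each of the indicated sets has probability at least $c$. These sets are intersections of three halfspaces in $\mathbb R^{s+1}$, so they have VC dimension $O(s)$, and the Vapnik–Chervonenkis inequality applies. For item 4, the residual of the fit restricted to $S$ has norm at most $\|Y\|$ and is independent of the other columns. Given $\|Y\|\le2\sqrt N$, each other column violates its optimality condition with probability at most $2e^{-\eta^2L/8}$.

We now restrict all vectors to $S$ and define $T$ from the restricted fit.

**A small margin forces a support change.** Suppose items 1–4 hold and $|T_j-\Lambda|<r/4$ for some $j\in S$. Suppose also that every deletion of at most $r$ rows leaves the support equal to $A=\hat S$. By items 1 and 2, all these fits have norm at most $6$.

Delete rows one at a time. Let $\theta,z,\tilde H$ be the current fit, negative gradient, and Gram matrix divided by $N$. Delete a row whose residual $\varrho=y_n-x_n^T\theta$ lies in $[1,2]$. Mark the new quantities with primes, and put $d=N(\theta'-\theta)$. Then
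$$z'-z=-\tilde H'd-\varrho x_n=-\tilde Hd-\varrho'x_n,\qquad\varrho'=\varrho-x_n^Td/N.$$
By (5), $\|d\|+\|z'-z\|\le C\|x_n\|<\Lambda$. It follows that $z'_A=z_A$, so the signs are unchanged. Also $\varrho'\ge1/2$, since $\|x_n\|^2/N$ is small.

Solving the equation on $A$ gives $T_j'-T_j=-\varrho'v^Tx_n$, where
$$v=\tilde H_{AA}^{-1}e_j\ \text{ if }j\in A,\qquad v=e_j-\tilde H_{AA}^{-1}\tilde H_{Aj}\ \text{ if }j\notin A.$$
The vector $v$ does not depend on the choice of $n$, and $\|v\|\ge1/2$. By item 3, we can choose an undeleted row that moves $T_j$ by at least $1/4$ in either desired direction. After $r$ steps, $T_j$ has crossed $\Lambda$. This contradicts the constancy of the signs.

**Small margins occur.** Condition on a matrix $X_S$ satisfying item 2. We have
$$X_S^TY=\Phi(T):=H\operatorname{soft}(T)+\operatorname{clip}(T).$$
The map $\Phi$ is a piecewise linear bijection, and (5) shows that its inverse is $C$-Lipschitz. Its Jacobian determinant is $\det H_{AA}$, where $A=\{i:|T_i|>\Lambda\}$. Also, $g=\Phi(T)-\Lambda H\mathbf 1$ has law $\mathcal N(0,NH)$. As in Zhou (2014), a change of variables shows that $T$ has density proportional to
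$$\det H_{AA}\,\exp\big(-g^TH^{-1}g/(2N)\big).$$

With probability at least $1-e^{-s}$, we have $\|g\|\le C\sqrt{sN}$. Since $\Phi(\Lambda\mathbf 1)=\Lambda\mathbf 1$, on this event
$$\|T-\Lambda\mathbf 1\|\le C\big(\|g\|+\Lambda\sqrt s\,\|H-\mathrm{Id}\|\big)\le C\sqrt{sN}.$$
At least $s/2$ coordinates then have $|T_j-\Lambda|$, $|g_j|$, and $|(H^{-1}g)_j|$ all at most $C\sqrt N$. Call such a coordinate *movable*.

Move a movable coordinate $T_j$ to any point of the window $(\Lambda-r/4,\Lambda+r/4)$. This adds $\beta_1He_j+\beta_2e_j$ to $g$, with $|\beta_1|,|\beta_2|\le C\sqrt N$. The exponent of the density changes by at most $C$. By the Schur complement formula, the determinant changes by a factor in $[1/2,2]$. So the density decreases by at most a constant factor.

Let $\mathcal B_0$ be the event that no coordinate is in the window. Let $\mathcal B_j$ be the event that coordinate $j$ is the only one in it. The movable values of $T_j$ lie in an interval of length $C\sqrt N$. Integrating with the other coordinates fixed gives
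$$\frac r2\Pr[\mathcal B_0\text{ and }j\text{ is movable}]\le C\sqrt N\,\Pr[\mathcal B_j].$$
The events $\mathcal B_j$ are disjoint subsets of $\mathcal B_0^c$. Summing over $j$, with $\pi=\Pr[\mathcal B_0^c]$, gives
$$\frac{rs}4(1-e^{-s}-\pi)\le C\sqrt N\,\pi.$$
Hence $\pi\ge(1-e^{-s})\,rs/(rs+C\sqrt N)$. Averaging over $X_S$ and subtracting the failure probability of items 1–4 completes the proof. ∎
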